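# The best gain of adaptive sampling schemes that are never worse than independent sampling in global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the maximum of $f\in C^p([0,1]^d)$ be sought by exact evaluations at random points. Proper stratified sampling is known to be never worse than independent uniform sampling with respect to the distribution of the record value. We ask how much a procedure with this property can gain if it may use the values already observed. Suppose that the volume of the set where $f$ is within $s$ of its maximum varies regularly at $s=0$ with index $\alpha>0$. We prove that the $k$-th moment of the error is asymptotically at least $1/\Gamma(2+k/\alpha)$ times its value for independent sampling, and that the mean time to reach a level can at most be halved. If $p\alpha>d$, one procedure, which is never worse at any sample size, attains both bounds asymptotically for all such $f$. If $p\alpha\le d$, no asymptotic gain in the moments can be guaranteed.

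## 1 Introduction

Let $\mathcal X=[0,1]^d$, let $P$ be the Lebesgue measure on $\mathcal X$, and write $Pg=\int g\,dP$. Let $\mathcal F=C^p(\mathcal X)$ with $p\in\{0,1,\dots,\infty\}$. No bound on the norm of $f\in\mathcal F$ is assumed.

A *procedure* $\Pi$ generates points $x_1,x_2,\dots$ in $\mathcal X$, where $x_n$ is a Borel function of a random seed and of $f(x_1),\dots,f(x_{n-1})$. It is *passive* if it uses the seed only. Independent sampling from $P$ is denoted by $\Pi_0$. For $s>0$ put

$$M[f]=\max f,\qquad \Delta_N=M[f]-\max_{i\le N}f(x_i),\qquad G_f(s)=P(f>M[f]-s).$$

We call $\Pi$ *safe at $N$* in $\mathcal F$ if its record value is stochastically no worse than that of $\Pi_0$:

$$\Pr\nolimits_f(\Delta_N\ge s)\le(1-G_f(s))^N\quad\text{for all } f\in\mathcal F,\ s>0. \tag{1}$$

We measure the gain by two criteria:

- the moment $\Psi_f(\Pi,N)=\mathbf E_f\Delta_N^k$, where $k>0$;
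- the mean of the hitting time $\tau(s)=\min\{n:\Delta_n<s\}$, which equals $1/G_f(s)$ for $\Pi_0$.

Kondratovich and Zhigljavsky [1], continuing [2], proved that proper stratified sampling is safe. They also stated that, with one point per stratum, it asymptotically multiplies the $k$-th moment by

$$r=1/\Gamma(2+k/\alpha), \tag{2}$$

where $\alpha$ is the index of regular variation of $G_f$. Goldstein, Rinott and Scarsini [3] compared stratified samples in further stochastic orders. These results concern passive procedures.

For general algorithms, the benchmark in (1) was proposed by Hendrix and Lančinskas [4]. Malherbe and Vayatis [5] gave an adaptive algorithm that satisfies (1) on the functions with a *known* Lipschitz constant and converges exponentially fast on some of them. An analogous dominance question for finitely many noisy alternatives is studied in [6]. We know of no earlier determination of the best gain compatible with (1) in $C^p$.

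We show that the best factor is exactly (2) when $p\alpha>d$, and that in the worst case it is 1 when $p\alpha\le d$. The factor (2) requires adaptation. In particular, stratified sampling does not attain it, so the case $l=1$ of Theorem 2 in [1] does not hold as stated (Section 5). The constant found there is instead the optimum over all safe procedures.

Three ideas are borrowed. Hiding a bump from an algorithm is classical, see [7]. The replacement step in Section 3 resembles reservoir sampling [8]. The random permutation in Section 4 is the device behind the no-free-lunch theorems [9].

## 2 Consequences of dominance over independent sampling

**Theorem 1.** (i) Let $\Pi$ be safe at $N$ in $\mathcal F$, or assume only that $\Psi_f(\Pi,N)\le\Psi_f(\Pi_0,N)$ for one $k>0$ and all $f\in\mathcal F$. Then for every $f\in\mathcal F$ and all bounded Borel $g\ge0$ and $h$,

$$\mathbf E_f\prod_{i\le N}g(x_i)\le(Pg)^N, \tag{3}$$

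$$\mathbf E_f\sum_{i\le N}h(x_i)=N\,Ph,\qquad \operatorname{Var}_f\sum_{i\le N}h(x_i)\le N\,P(h^2). \tag{4}$$

In particular, the two assumptions are equivalent, and

$$\Pr\nolimits_f(\Delta_N\ge s)\ge(1-NG_f(s))_+ . \tag{5}$$

(ii) Let $\mathbf E_f\tau(s)\le1/G_f(s)$ for all $f\in\mathcal F$ and $s>0$, as is the case when $\Pi$ is safe at every $N$. Then for every $f\in\mathcal F$ each $x_n$ has distribution $P$, and $\mathbf E_f\tau(s)\ge1/(2G_f(s))$.

**Proof.** Fix $f$. Put $\omega=\max f-\min f$ and $v_n(A)=\Pr_f(x_1,\dots,x_n\notin A)$, with $v_0=1$.

Let $A$ be open in $\mathcal X$ and let $K\subset A$ be compact with $P(K)>0$. Take a smooth $\psi$ with $1_K\le\psi\le1_A$. For $L>\omega$ set $\tilde f=f+L\psi$ and $\tilde s=M[\tilde f]-M[f]\ge L-\omega$. With the same seed, the runs on $f$ and $\tilde f$ agree until they enter $A$. Therefore

$$v_n(A)\le\Pr\nolimits_{\tilde f}(\Delta_n\ge\tilde s),\qquad G_{\tilde f}(\tilde s)\ge P(K).$$

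Safety now gives $v_N(A)\le(1-P(K))^N$. The error on $\tilde f$ is always at most $L+\omega$, and at most $\omega$ if $K$ is hit. So the moment assumption gives

$$(L-\omega)^kv_N(A)\le(L+\omega)^k(1-P(K))^N+\omega^k,$$

which yields the same bound as $L\to\infty$. The assumption of (ii) gives $\sum_nv_n(A)\le1/P(K)$. Letting $P(K)\to P(A)$, we obtain, in cases (i) and (ii) respectively,

$$v_N(A)\le(1-P(A))^N,\qquad \sum_{n<m}v_n(A)\le\min\{m,1/P(A)\}. \tag{6}$$

These extend to Borel sets $A$ by the outer regularity of the distributions of the $x_i$.

Let $0\le g\le1$. Split $\mathcal X$ into $j^d$ equal cubes $C$ and attach to them independent variables $\xi_C$, uniform on $[0,1]$. Let $A_j=\bigcup_C\{x\in C:g(x)<\xi_C\}$. Any fixed points $x_1,\dots,x_n$ all avoid $A_j$ with probability at least $\prod g(x_i)$. Also $P(A_j)$ has mean $1-Pg$ and variance at most $j^{-d}$. We average (6) over $A_j$ and let $j\to\infty$.

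In case (i) this gives (3) for $g\le1$, and then for all bounded $g\ge0$ by homogeneity. Indicators $g$ give back (1). Taking $g=e^{th}$ and comparing the first two derivatives at $t=0$ gives (4). The expected number of points in $\{f>M[f]-s\}$ is thus $NG_f(s)$, which implies (5).

In case (ii) we get $\sum_{n\ge0}\mathbf E_f\prod_{i\le n}g(x_i)\le1/(1-Pg)$. Take $g=c+th$, where $0<c<1$, $h$ is bounded, $Ph=0$ and $|t|$ is small. The left side is analytic in $t$ and has a maximum at $t=0$. Its derivative there is

$$\frac1{1-c}\sum_{i\ge1}c^{i-1}\mathbf E_fh(x_i)=0 .$$

Since $c$ is arbitrary, $\mathbf E_fh(x_i)=0$ for all $i$. So each $x_i$ is uniform, (5) holds for all $N$, and $\mathbf E_f\tau(s)\ge\sum_{n\ge0}(1-nG_f(s))_+\ge1/(2G_f(s))$. ∎

## 3 Sampling with a shrinking stratum

Equality in (5) for all $s$ requires a point in the best set of measure $1/N$. We construct procedures that keep such a point while $N$ grows and the set is being learned.

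For a Borel function $g$, order the points of $\mathcal X$ by decreasing $g$, breaking ties by the first coordinate. Let $T_g(u)$ be the initial segment of measure $u$. It contains, or is contained in, each level set $\{g>t\}$. Inclusions are understood up to null sets.

After $n$ evaluations the sample consists of a *reserved* point $z_n$ and of *released* points $y_1,\dots,y_{n-1}$. We also keep an integer $a_n\le n$ and a stratum $S_n$ with $P(S_n)=1/a_n$. Initially $a_1=1$, $S_1=\mathcal X$, and $z_1=x_1$ is uniform. Step $n$ is one of two moves.

*Restart.* Put $y_n=z_n$, $a_{n+1}=1$ and $S_{n+1}=\mathcal X$. Draw $z_{n+1}=x_{n+1}$ uniformly from $\mathcal X$.

*Shrink.* Put $a_{n+1}=a_n+1$ and choose $S_{n+1}\subset S_n$ of measure $1/a_{n+1}$.

- If $z_n\in S_{n+1}$, draw $x_{n+1}$ uniformly from $\mathcal X\setminus S_{n+1}$, and put $y_n=x_{n+1}$, $z_{n+1}=z_n$.
- Otherwise draw $x_{n+1}$ uniformly from $S_{n+1}$, and put $y_n=z_n$, $z_{n+1}=x_{n+1}$.

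The move and the set $S_{n+1}$ may be chosen by any Borel rule that uses only $y_1,\dots,y_{n-1}$ and the values of $f$ there. The rule sees neither $z_n$ nor which case occurred in earlier moves.

**Theorem 2.** For every such rule and every continuous $f$, the point $z_N$ is uniform on $S_N$ given $y_1,\dots,y_{N-1}$, and (3) holds for all $N$. In particular, the procedure is safe at every $N$ in $C(\mathcal X)$.

**Proof.** Let $\mathcal G_n=\sigma(y_1,\dots,y_{n-1})$, $h_n=a_n1_{S_n}$ and $\mu_n=1+h_n-h_{n+1}$. Assume that $z_n$ has density $h_n$ given $\mathcal G_n$. We claim that, given $\mathcal G_n$, the points $z_{n+1}$ and $y_n$ are independent with densities $h_{n+1}$ and $\mu_n$.

This is clear for a restart. For a shrinking move write $a=a_n$. The two cases have probabilities $a/(a+1)$ and $1/(a+1)$. In each of them $z_{n+1}$ is uniform on $S_{n+1}$ and independent of $y_n$. The point $y_n$ is uniform on $\mathcal X\setminus S_{n+1}$ in the first case and on $S_n\setminus S_{n+1}$ in the second. These sets have measures $a/(a+1)$ and $1/(a(a+1))$, so the density of $y_n$ is

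$$1_{\mathcal X\setminus S_{n+1}}+a\,1_{S_n\setminus S_{n+1}}=\mu_n .$$

This proves the claim and, by induction, the first assertion.

Let $g$ be bounded with $\inf g>0$. Successive conditioning shows that

$$\frac{g(z_N)}{P(gh_N)}\prod_{n<N}\frac{g(y_n)}{P(g\mu_n)}$$

has mean 1. On every run $h_N+\sum_{n<N}\mu_n=N$, so the $N$ denominators have sum $N\,Pg$. Their product is therefore at most $(Pg)^N$, which gives (3). A general $g\ge0$ is the limit of $g+\varepsilon$. ∎

**Corollary 1.** For any one continuous $f$, the rule $S_n=T_f(1/n)$ gives a safe procedure with equality in (5) for this $f$ and all $N$ and $s$.

Indeed, $z_N$ then lies in $\{f>M[f]-s\}$ with probability $\min\{1,NG_f(s)\}$.

## 4 The optimal asymptotic gain

We use the following condition from [1].

**Condition A.** For some $\alpha>0$ and all $v>0$, $\lim_{s\to0}G_f(vs)/G_f(s)=v^\alpha$.

Let $\mathcal F_{p,\alpha}$ be the class of $f\in C^p(\mathcal X)$ satisfying it with index $\alpha$. The maximum may be degenerate, lie on the boundary or be attained at many points. For a unique interior maximum with non-singular Hessian, $\alpha=d/2$, so $p\alpha>d$ means $p\ge3$. Put

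$$R_f(\Pi,N)=\Psi_f(\Pi,N)/\Psi_f(\Pi_0,N).$$

**Theorem 3.** Let $k>0$ and let $r$ be given by (2). In (i) and (iii), $\Pi$ may depend on $N$ and is safe at $N$ in $C^p(\mathcal X)$.

(i) For every $f\in\mathcal F_{p,\alpha}$, $\liminf_NR_f(\Pi,N)\ge r$.

(ii) There is a procedure $\Pi^*$, depending only on $d$ and safe at every $N$ in $C(\mathcal X)$, such that for $p\alpha>d$ and every $f\in\mathcal F_{p,\alpha}$,

$$\sup_{s>0}\big|\Pr\nolimits_f(\Delta_N\ge s)-(1-NG_f(s))_+\big|\to0,\qquad N\to\infty. \tag{7}$$

For these $f$, $R_f(\Pi^*,N)\to r$ as $N\to\infty$, and $G_f(s)\,\mathbf E_f\tau(s)\to1/2$ as $s\to0$.

(iii) If $p\alpha\le d$, there is $f\in\mathcal F_{p,\alpha}$, with a unique point of maximum, such that $\limsup_NR_f(\Pi,N)=1$.

**Proof.** Write $G=G_f$ and $M=M[f]$. By asymptotic inversion [10, Theorem 1.5.12], there is a sequence $s_N=N^{-1/\alpha+o(1)}$ with $NG(vs_N)\to v^\alpha$ for all $v>0$. For any procedure,

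$$s_N^{-k}\Psi_f(\Pi,N)=\int_0^\infty\Pr\nolimits_f(\Delta_N\ge vs_N)\,kv^{k-1}dv . \tag{8}$$

Potter's bounds [10, Theorem 1.5.6] and the monotonicity of $G$ give $NG(vs_N)\ge cv^{\alpha/2}$ for large $N$ and $1\le v\le(M-\min f)/s_N$. For larger $v$ the integrand vanishes. So dominated convergence applies in (8) to safe procedures. For $\Pi_0$ the limit is

$$\int_0^\infty e^{-v^\alpha}kv^{k-1}dv=\Gamma(1+k/\alpha).$$

Since $\int_0^1(1-v^\alpha)kv^{k-1}dv=1/(1+k/\alpha)$, part (i) follows from (5).

*Proof of (ii).* We first estimate $f$ from the released points. For each $q$ there is an integer $m_q$, with $m_0=1$, having the following property. If a set $Y\subset Q$ meets all $m_q^d$ equal subcubes of a cube $Q$, then $\sup_Q|\pi|\le2\sup_Y|\pi|$ for all polynomials $\pi$ of degree at most $q$. This follows from the bound $\sup|\nabla\pi|\le C_q\sup|\pi|$ on the unit cube.

At time $n$ take the largest $q\le n$ with $m_q\le1+\log n$, and put $K_n=\lceil n^{1/d}(1+\log n)^{-3}\rceil$. Split $\mathcal X$ into $K_n^d$ equal cubes $Q$, and each $Q$ into $m_q^d$ subcubes. On $Q$, let $\hat f_n$ be the least squares polynomial of degree at most $q$ fitted at the first released point of each subcube. If a subcube has no released point, put $\hat f_n=0$ on $Q$.

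A set $A$ without released points contains at most one of $x_1,\dots,x_n$. By Theorem 2 with $g=1-\frac12 1_A$, this has probability at most $2e^{-nP(A)/2}$, whatever the rule. The subcubes have measure at least $c\log^2n/n$. By the Borel–Cantelli lemma, almost surely all of them contain released points for all large $n$.

We may assume $p<\infty$. Let $\pi$ be the Taylor polynomial of $f$ of degree $p-1$ at the centre of $Q$. Least squares is an orthogonal projection, so for large $n$

$$\sup_Q|\hat f_n-\pi|\le2m_q^{d/2}\sup_Q|f-\pi|=O(m_q^{d/2}K_n^{-p}).$$

Since $p/d>1/\alpha$, we get $\sup|\hat f_n-f|=o(s_n)$ almost surely.

Write $T=T_f$ and $\hat T_n=T_{\hat f_n}$. Given $0<u<u'$, choose $u<v_1^\alpha<v_2^\alpha<v_3^\alpha<u'$. For large $n$,

$$\{f>M-v_1s_n\}\subset\{\hat f_n>M-v_2s_n\}\subset\{f>M-v_3s_n\},$$

and all three sets have measure between $u/n$ and $u'/n$. Hence almost surely, for large $n$,

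$$T(u/n)\subset\hat T_n(u'/n),\qquad \hat T_n(u/n)\subset T(u'/n). \tag{9}$$

We define $\Pi^*$ by the following rule. Restart at step $n$ if $\hat T_n(1/(4n))\setminus S_n$ has positive measure. Otherwise shrink to $S_{n+1}=S_n\cap\hat T_n(u)$, with the least $u$ that gives measure $1/(a_n+1)$. Here $u\ge1/(n+1)$, so no point of $\hat T_n(1/(n+1))$ is removed. By Theorem 2, $\Pi^*$ is safe.

Fix $0<\eta<1/2$. By (9) there is almost surely an $n_0$ such that for $n\ge n_0$

$$T\Big(\frac1{8n}\Big)\subset\hat T_n\Big(\frac1{4n}\Big)\subset T\Big(\frac{1-\eta}n\Big)\subset\hat T_n\Big(\frac1{n+1}\Big).$$

Whichever move is made at step $n_0$, we have $S_{n_0+1}\supset T(1/(8n_0))$. By induction,

$$S_n\supset T\Big(\min\Big\{\frac1{8n_0},\frac{1-\eta}n\Big\}\Big),\qquad n>n_0 .$$

For $n\ge8n_0$ the stratum thus contains $T((1-\eta)/n)$, and no restart occurs. Consequently $a_N/N\to1$. As $\eta$ is arbitrary, $P|h_N-N1_{T(1/N)}|\to0$ almost surely, and hence in mean. By Theorem 2, uniformly in $s$,

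$$\Pr\nolimits_f(\Delta_N<s)\ge\mathbf E_f\int_{\{f>M-s\}}h_N\,dP=\min\{1,NG(s)\}+o(1).$$

Together with (5) this proves (7), and (8) gives $R_f(\Pi^*,N)\to r$. Finally,

$$G(s)\,\mathbf E_f\tau(s)=\int_0^\infty\Pr\nolimits_f\big(\tau(s)>\lfloor u/G(s)\rfloor\big)\,du .$$

The integrand is at most $e^{1-u}$ by (1), and it tends to $(1-u)_+$ by (7). The limit is $1/2$.

*Proof of (iii).* We rearrange a radial peak at a sparse sequence of scales. Let

$$w(t)=\frac{t^{d/\alpha}}{\log(2\sqrt d/t)},\qquad f_0(x)=-w(|x-\theta_0|),$$

where $w(0)=0$ and $\theta_0$ is the centre of $\mathcal X$. Since $d/\alpha\ge p$, the derivatives of $f_0$ of order $i\le p$ are $o(|x-\theta_0|^{p-i})$. Thus $f_0\in\mathcal F_{p,\alpha}$. Define $s_N$ by $G_{f_0}(s_N)=1/N$.

Suppose that $f_j\in C^p$ is negative except at one interior point $\theta_j$, and equals $-w(|x-\theta_j|)$ near that point. We choose, in this order, a large $B$, a large $m$ that is the $d$-th power of an odd integer, a small $\zeta<1/2$, and a large $N$.

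Let $Q_j$ be the cube of measure $B/N$ centred at $\theta_j$, split into $m$ equal cubic cells. The *core* of a cell is the concentric cube with the fraction $1-\zeta$ of its measure, and the rest of the cell is its *rim*. Let the functions $\chi_C$ be rescaled copies of one smooth function with values in $[0,1]$, supported inside the cell $C$ and equal to 1 on its core. For a permutation $\sigma$ of the cells, define $b_C$ by $C+b_C=\sigma(C)$ and put

$$f^\sigma(x)=f_j(x)+\sum_C\chi_C(x)\big(f_j(x+b_C)-f_j(x)\big).$$

This function has the properties assumed of $f_j$, with its zero at the centre of a cell. On $Q_j$, the derivatives of order $i\le p$ of $\chi_C$ are $O(N^{i/d})$ and those of $f_j$ are $o(N^{(i-p)/d})$. By the Leibniz rule, $\|f^\sigma-f_j\|_{C^p}\le2^{-j}$ for large $N$.

On the union of the cores, $f^\sigma$ is a rearrangement of $f_j$. On the rims both functions are at most $-s^\circ$, where $s^\circ$ is the value of $w$ at half the side of a core. The rims have total measure $\zeta B/N$, while $G_{f_j}(s^\circ)\ge c_dB/(mN)$. For small $\zeta$ we therefore have

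$$G_{f^\sigma}=G_{f_j}\ \text{ on }(0,s^\circ],\qquad |G_{f^\sigma}/G_{f_j}-1|\le2^{-j-1}\ \text{ on }(0,\infty). \tag{10}$$

Put $V=j+1$ and let $0<v\le V$. For large $B$ and $N$, the set $\{f_j>-vs_N\}$ is a ball in $Q_j$ of measure $(v^\alpha+o(1))/N$. Call the cells meeting it *good*, and let $\gamma$ be their number. Then $\gamma/m\to v^\alpha/B$ as $N\to\infty$ and then $m\to\infty$.

Run $\Pi$ on $f^\sigma$ with a uniformly random $\sigma$. An evaluation in $C$ depends on $\sigma$ only through $\sigma(C)$. So the images of the successively visited distinct cells form a sample without replacement. Put $Z=\lceil B+B^{2/3}\rceil$. We have $\Delta_N\ge vs_N$ unless one of the following occurs:

- one of the first $Z$ visited cells has a good image;
- more than $Z$ points fall in $Q_j$;
- a point falls in a rim.

We bound the last two events by (4), for each $\sigma$, and obtain

$$\Pr(\Delta_N\ge vs_N)\ge\Big(1-\frac{\gamma}{m-Z}\Big)^Z-B^{-1/3}-\zeta B .$$

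The right side tends to $e^{-v^\alpha}$ when successively $N\to\infty$, $\zeta\to0$, $m\to\infty$ and $B\to\infty$. By Fatou's lemma, we can choose the parameters and then $\sigma$ so that $f_{j+1}=f^\sigma$ and $N_j=N$ satisfy

$$\mathbf E_{f_{j+1}}\min\{V,\Delta_{N_j}/s_{N_j}\}^k\ge\int_0^Ve^{-v^\alpha}kv^{k-1}dv-\frac1V . \tag{11}$$

At the next stage we also take $N$ so large that $N>N_j$, $Q_{j+1}\subset Q_j$ and $N_jP(Q_{j+1})\le V^{-k-1}$.

The $f_j$ converge in $C^p$ to a function $f$ that equals $f_j$ outside $Q_j$. Its only point of maximum is the common point of the $Q_j$, and $M[f]=0$. By (10), $G_f(s)/G_{f_0}(s)\to1$ as $s\to0$. So $f\in\mathcal F_{p,\alpha}$, with the same sequence $s_N$.

The first $N_j$ evaluations on $f$ and on $f_{j+1}$ agree unless $Q_{j+1}$ is hit. By (4) this has probability at most $V^{-k-1}$. Hence (11) holds for $f$ with $2/V$ in place of $1/V$. This gives $\liminf_jR_f(\Pi,N_j)\ge1$, while $R_f\le1$ by safety. ∎

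The restriction in (i) disappears if one whole evaluation is given up, but giving up less does not improve the order of the error.

**Corollary 2.** Replace the exponent $N$ in (1) by $N-\lambda$, and let the procedure depend on $N$. If $0\le\lambda<1$, then $\liminf_N R_f(\Pi,N)>0$ for every $f\in\mathcal F_{p,\alpha}$. If $\lambda=1$ and $p\alpha>d$, one can have $R_f(\Pi,N)\to0$ for every $f\in\mathcal F_{p,\alpha}$.

**Proof.** The proof of Theorem 1 gives (3) with exponent $N-\lambda$ for $0\le g\le1$. Suppose $b=NG(s)\le1$, and let $g=1$ on $\{f>M-s\}$ and $g=b$ elsewhere. Then $b^{N-1}\Pr_f(\Delta_N<s)\le(b+b/N)^{N-\lambda}$. So $\Pr_f(\Delta_N<s)\le e\,(NG(s))^{1-\lambda}$, and (8) gives the first claim.

For the second, take $N-1$ independent uniform points, which are the released points of the rule that always restarts. Draw $x_N$ uniformly from $\hat T_N(N^{-2})$. By (9), $\Delta_N/s_N\to0$ in probability, and dominated convergence applies in (8) as before. ∎

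## 5 Passive procedures

As in [1], we now let the position of the peak vary. Let $\varphi$ be continuous on $[-1,1]^d$ with its unique point of maximum at 0. Put $f_\theta(x)=\varphi(x-\theta)$ for $\theta\in(0,1)^d$.

**Theorem 4.** Let the functions $f_\theta$ satisfy Condition A with index $\alpha$, and let $k>0$. Let $\Pi$, which may depend on $N$, be passive and safe at $N$ in $\mathcal F$. Then for almost every $\theta$,

$$\limsup_NR_{f_\theta}(\Pi,N)\ge r+\frac1{\Gamma(1+k/\alpha)}\int_1^\infty\Big(\frac{16}{15}-v^\alpha\Big)_+kv^{k-1}dv>r .$$

**Proof.** The distribution of the sample does not depend on the function, so (4) and (5) hold for all $f_\theta$. Let $A_N$ be a set of volume $1/N$ on which $\varphi$ is largest. These sets shrink to 0. By continuity of translation, there are vectors $b_N\to0$ such that $A_N\cap(A_N+b_N)$ has volume $1/(2N)$. Let $q_N(\theta)$ be the probability that the sample misses $\theta+A_N$.

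Suppose that $A=\theta+A_N$ and $A'=A+b_N$ lie in $\mathcal X$. Let $Z$, $Z'$ and $Z''$ count the sample points in $A$, $A'$ and $A\cap A'$. By (4) their means are $1$, $1$ and $1/2$. Hence

$$\mathbf E|Z-1|=2q_N(\theta),\qquad \mathbf E|Z'-1|=2q_N(\theta+b_N).$$

The function $h=1_{A\cap A'}-(1_A+1_{A'})/3$ has $N\,P(h^2)=1/6$. So, by (4), $Z''-(Z+Z')/3$ has variance at most $1/6$. Since $Z''$ is an integer,

$$\frac12\le\mathbf E\Big|Z''-\frac12\Big|\le\frac1{\sqrt6}+\frac23\big(q_N(\theta)+q_N(\theta+b_N)\big).$$

Thus $q_N(\theta)+q_N(\theta+b_N)>2/15$. Integration gives $\liminf_N\int_Qq_N\,dP\ge P(Q)/15$ for every closed cube $Q\subset(0,1)^d$. By the reverse Fatou lemma and Lebesgue differentiation, $\limsup_Nq_N(\theta)\ge1/15$ for almost every $\theta$.

For $v>1$ and large $N$, the set $\{f_\theta>M[f_\theta]-vs_N\}$ contains $\theta+A_N$ and has measure $(v^\alpha+o(1))/N$. By (4),

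$$\Pr(\Delta_N\ge vs_N)\ge q_N(\theta)-(v^\alpha-1)-o(1).$$

Insert this in (8), together with (5) for $v\le1$. Fatou's lemma, along a subsequence realizing $\limsup_N q_N(\theta)$, completes the proof. ∎

Theorem 4 applies to every sequence of proper stratified samples. The proof of Theorem 2 in [1] treats the relevant level sets as lying inside one stratum, but their measure is of the same order as that of a stratum.

For example, take $d=k=1$, $f(x)=-|x-\theta|$, and one point in each of $N$ equal intervals. If $t$ is the distance from $N\theta$ to the nearest integer, then for large $N$

$$N\,\mathbf E\Delta_N=\int_0^t(1-2u)\,du+\int_t^{1-t}\big((1-u)^2-t^2\big)\,du=\frac13-t^2+\frac43t^3 .$$

For independent sampling $N\,\mathbf E\Delta_N\to1/2$. So for irrational $\theta$ the ratio oscillates between $r=1/2$ and $2/3$. The dominance theorem of [1] is unaffected.
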